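# Nonconvergence of the Iterates of the PRP Method of Shortest Residuals and of PRP+ on a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under standard assumptions, the method of shortest residuals (SR) and the nonnegative Polak-Ribière-Polyak method (PRP+) are known to satisfy $\liminf\|g_k\|=0$. We study how far this conclusion can be improved. Our main result is a polynomial in four variables, with bounded level sets, for which the iterates of PRP+ and of the PRP version of the SR method accumulate at every point of a circle. This happens for an open set of starting points and for every sufficiently accurate line search, including the exact one. The gradients of these two methods do tend to zero for analytic functions with bounded level sets, if each search stops at the first stationary point. With the same search, a $C^\infty$ example shows that in general $\liminf$ cannot be replaced by $\lim$, for PRP+, for the Fletcher-Reeves method, or for either version of the SR method.

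Mathematics Subject Classification: 65K, 90C.

## 1. Introduction

Conjugate gradient methods for minimizing a smooth function $f$ on $\Re^n$ start from $d_1=-g_1$ and generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. With $y_k=g_{k+1}-g_k$, the Fletcher-Reeves (FR), Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) formulas are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{1.2}$$

The PRP+ method uses $\max\{\beta_k^{PRP},0\}$. In the method of shortest residuals (SR), due to Hestenes [9] and extended by Pytlak [13], $d_{k+1}$ is the shortest vector on the line through $-g_{k+1}$ and a positive multiple of $d_k$. Its FR and PRP versions are called FRSR and PRPSR. Stepsizes are usually required to satisfy the strong Wolfe conditions

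$$f(x_k)-f(x_{k+1})\ge-\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.4}$$

with $0<\delta<\sigma<1$.

For a Lipschitz continuous gradient and a bounded level set, Dai and Yuan [5] proved that both versions of the SR method then give

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

The same conclusion was obtained for FR by Zoutendijk [14] (exact searches) and Al-Baali [2] ($\sigma<1/2$). Gilbert and Nocedal [7] obtained it for PRP+, assuming that for some $c_0>0$

$$g_k^Td_k\le-c_0\|g_k\|^2\qquad\text{for all }k. \tag{1.6}$$

Relation (1.5) leaves two questions. Is every cluster point stationary? Do the iterates converge, at least when $f$ is a polynomial? For methods whose angle with $-g_k$ stays away from $\pi/2$, both answers are yes under the Wolfe conditions. The first follows from [14]. The second was proved for all analytic functions by Absil, Mahony and Andrews [1], using the Łojasiewicz inequality.

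The counter-examples known to us do not settle these questions. In Powell's example for PRP [12] the gradients stay away from zero, which (1.5) excludes for PRP+ and PRPSR. Related examples for BFGS and other methods are given by Dai [4], whose function is a polynomial, by Mascarenhas [10] and by Diao [6]. The example in [5] violates (1.4). Bolte and Pauwels [3] show that steepest descent with exact searches can have nonconvergent iterates on a smooth convex function, but their function is not analytic.

Our main result, Theorem 5.1, answers the second question negatively for PRP+ and PRPSR. On a suitable polynomial the iterates wind around a circle of minimizers for ever, although the steps tend to zero and $\beta_k^{PRP}$ is always positive. The failure is stable: it occurs for an open set of starting points, whichever steps are taken subject to (1.3)-(1.4) with a sufficiently small $\sigma$. The reason is that, after rescaling, the iteration has an attracting periodic orbit. As in the example of [5], successive gradients on this orbit are orthogonal.

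Section 2 states the algorithm and rewrites its recurrence. Section 3 answers the first question positively for PRP+ and PRPSR when $f$ is analytic with a bounded level set, provided that the steps tend to zero or stop at the first stationary point. Section 4 shows that for $C^\infty$ functions the answer is negative, for all the methods above. The polynomial is constructed in Section 5, and some remarks follow in Section 6.

## 2. Algorithm

We assume that $g_k\ne0$ for all $k$, and write

$$s_k=\|x_{k+1}-x_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \zeta_k=\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2},\qquad r_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|}. \tag{2.1}$$

The SR method, with the safeguards of [5], is the following.

**Algorithm 2.1** *Given $x_1$, $0<b_1\le1$ and $0\le b_2<1$. Set $d_1=-g_1$ and $k=1$.*

Step 1. *Find $\alpha_k>0$ by a line search and set $x_{k+1}=x_k+\alpha_kd_k$.*

Step 2. *Set $\bar\zeta_k=1$ for FRSR, and $\bar\zeta_k=|\zeta_k|$ for PRPSR.*

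Step 3. *If $|g_{k+1}^Tu_k|\ge b_1\|g_{k+1}\|$ or $\bar\zeta_k\le b_2$, restart with $d_{k+1}=-g_{k+1}$. Otherwise let $d_{k+1}$ be the shortest vector on the line through $-g_{k+1}$ and $d_k/\bar\zeta_k$.*

Step 4. *Increase $k$ by one and go to Step 1.*

These directions satisfy $g_k^Td_k=-\|d_k\|^2$. Put $p_k=d_k/\|d_k\|^2$ and $P_k=\|p_k\|$, so that $g_k^Tp_k=-1$.

**Lemma 2.2** *If Algorithm 2.1 does not restart at $x_{k+1}$, then*

$$p_{k+1}=\bar\zeta_kp_k-(1+\bar\zeta_kr_k)\frac{\hat g}{\|\hat g\|^2},\qquad \hat g=g_{k+1}-\frac{r_k}{P_k^2}\,p_k. \tag{2.2}$$

**Proof** The vector $p_{k+1}$ is the only element of the span of $g_{k+1}$ and $d_k$ whose inner products with $-g_{k+1}$ and $d_k/\bar\zeta_k$ both equal 1. Since $\hat g$ is the component of $g_{k+1}$ orthogonal to $d_k$, the right side of (2.2) has these properties. □

For FR, PRP and PRP+ we put instead $p_k=d_k/\|g_k\|^2$, and again $P_k=\|p_k\|$. Then

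$$p_{k+1}=\bar\zeta_kp_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{2.3}$$

with $\bar\zeta_k=1$, $\zeta_k$ and $\max\{\zeta_k,0\}$ respectively. For exact searches, (2.2) reduces to (2.3).

We also need a common form for the methods of PRP type. Suppose that $d_k$ is a descent direction, that $\zeta_k>0$ and that there is no restart. Then $d_{k+1}$ is a positive multiple of

$$d_k-\lambda_k\frac{|g_k^Td_k|}{g_{k+1}^Ty_k}\,g_{k+1}, \tag{2.4}$$

where, with $\omega_k=-g_k^Td_k/\|g_k\|^2$,

$$\lambda_k^{PRP}=\frac1{\omega_k},\qquad \lambda_k^{HS}=1+r_k,\qquad \lambda_k^{PRPSR}=\frac{1+\zeta_kr_k}{1+r_k/(\zeta_kP_k^2\|g_{k+1}\|^2)}. \tag{2.5}$$

The last formula follows from (2.2) whenever its denominator is positive. For PRP, relation (1.1) also gives

$$\omega_1=1,\qquad \omega_{k+1}=1-\zeta_kr_k\omega_k. \tag{2.6}$$

## 3. Global Convergence

**Assumption 3.1** *The gradient of $f$ is locally Lipschitz continuous on $\Re^n$, and the level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded.*

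Let $L$ be a Lipschitz constant of $\nabla f$ on a ball containing $\mathcal L$. The next proof sharpens the observation of Gilbert and Nocedal [7] that the direction changes slowly while the gradient is large.

**Theorem 3.2** *Suppose that Assumption 3.1 holds and that $f$ is not constant on any segment of positive length in $\mathcal L$. Consider PRPSR, or PRP+ with (1.6). Then $\lim\|g_k\|=0$ if the line search satisfies one of the following conditions:*

(i) *(1.3)-(1.4) hold and $s_k\to0$;*

(ii) *$\alpha_k$ is the smallest positive stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$.*

**Proof** The values $f(x_k)$ decrease to a limit $f_\infty$. In case (ii), $f$ is monotone on each segment $[x_k,x_{k+1}]$, so $f=f_\infty$ on any limit of such segments. Hence $s_k\to0$ in this case too.

In both cases the usual estimate [14] gives $f(x_k)-f(x_{k+1})\ge c(g_k^Tu_k)^2$, with $c=\delta(1-\sigma)/L$ or $c=1/(2L)$. Thus $g_k^Tu_k\to0$. We have $|g_k^Tu_k|=1/P_k$ for PRPSR and $|g_k^Tu_k|\ge c_0/P_k$ for PRP+. Therefore

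$$P_k\to\infty. \tag{3.1}$$

Suppose that $x^*$ is a nonstationary cluster point. Choose a closed ball $\mathcal B$, with centre $x^*$ and radius $\rho$, on which $\|\nabla f\|\ge\gamma>0$. Let $k$ be large and $x_{k+1}\in\mathcal B$. Then $0\le\bar\zeta_k\le Ls_k/\gamma\le1/4$. By (3.1), PRPSR does not restart, and $\|\hat g\|\ge\gamma/2$ in (2.2). So for both methods $\|p_{k+1}-\bar\zeta_kp_k\|\le C$, where $C=4/\gamma$. Using (3.1) and $\bar\zeta_k\ge0$, we obtain

$$P_{k+1}\le\tfrac12P_k,\qquad \|u_{k+1}-u_k\|\le\frac{2C}{P_{k+1}}. \tag{3.2}$$

Let $k\to\infty$ along a subsequence with $x_k\to x^*$ and $u_k\to u$. By (3.1) and (3.2), there is a first index $l>k$ with $x_l\notin\mathcal B$. Summing a geometric series in (3.2) gives

$$\max_{k\le i<l}\|u_i-u_k\|\le 4C/P_{l-1}\to0.$$

The steps tend to zero, so every point of the segment $[x^*,x^*+\rho u]$ is a cluster point. Then $f=f_\infty$ on this segment, a contradiction. □

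**Corollary 3.3** *If $f$ is real analytic on $\Re^n$ and $\mathcal L$ is bounded, then $\lim\|g_k\|=0$ for the methods and line searches of Theorem 3.2.*

**Proof** If $f$ were constant on a segment in $\mathcal L$, it would be constant on the whole line through it. That line would lie in $\mathcal L$. □

## 4. A counter-example

The hypothesis on segments cannot be dropped from Theorem 3.2. In particular, $\liminf$ cannot be replaced by $\lim$ in Theorems 3.6 and 3.10 of [5], or in the results of [2, 7] quoted above.

**Theorem 4.1** *There exist $f\in C^\infty(\Re^3)$, with Lipschitz continuous gradient and bounded level sets, and a starting point, with the following properties. If each search stops at the first stationary point, then FRSR, PRPSR, FR, PRP and PRP+ generate the same iterates. Every step ends at a strict local minimizer along its line and satisfies (1.3)-(1.4) for all $0<\delta<\sigma<1$. Moreover, $\|g_k\|=1$ at every second iterate.*

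**Proof** Write $x=(z,y)\in\mathbb C\times\Re$. We first draw a hexagonal spiral in $\mathbb C$. Let

$$L_j=\{z:\mathrm{Re}(ze^{-\mathrm ij\pi/3})=1+1/j\},\qquad z_{2j}=(1+1/j)e^{\mathrm ij\pi/3},$$

and let $z_{2j+1}$ be the intersection of $L_j$ and $L_{j+1}$. Then $\arg z_k=k\pi/6+o(1)$, and $s_k=|z_{k+1}-z_k|\to1/\sqrt3$. The spiral turns by $\pi/3$ at odd vertices and goes straight through even ones.

Next we define $p_k$ and $g_k$, together with a moving orthonormal frame $(u,a,b)$ whose first vector is $u_k=p_k/P_k$. Start with any frame and $P_1=1$. Set

$$g_{k+1}=\begin{cases}-a/(\sqrt3P_k),&k+1\text{ odd},\\ -b,&k+1\text{ even},\end{cases}\qquad p_{k+1}=p_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{4.1}$$

Rotate the frame in the plane of $u_k$ and $g_{k+1}$ so that its first vector becomes $u_{k+1}$. By construction,

$$g_{k+1}^Tp_k=0,\qquad g_{k+2}^Tg_{k+1}=0,\qquad g_{k+1}^Tu_{k+1}=-1/P_{k+1}. \tag{4.2}$$

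The sequence $P_k$ increases, and it doubles at each odd index. Hence $P_k\ge2^{k/2-1}$.

The frame turns by $\pi/3$ at odd indices and by $O(2^{-k/2})$ at even ones. If $F_j$ is its matrix at index $2j$, then $F_{j+1}=F_jR_0(I+O(2^{-j}))$, where $R_0$ rotates the first two coordinates by $\pi/3$. So $F_jR_0^{-j}$ converges, with error $O(2^{-j})$. Put $x_{k+1}=x_k+s_ku_k$. After one orthogonal transformation and one translation, we have

$$x_k=(z_k,0)+O(2^{-k/2}),\qquad g_k=(0,\iota_k)+O(2^{-k/2}), \tag{4.3}$$

where $\iota_k=1$ for even $k$ and $\iota_k=0$ for odd $k$.

We start the method at a large odd index $k_0$, and redefine $g_{k_0}=-u_{k_0}/P_{k_0}$. This gradient is orthogonal to $g_{k_0+1}$ and satisfies (4.3). For $k\ge k_0$ define

$$f_k=\sum_{i\ge k}\frac{2s_i}{P_i},\qquad Q_k(x)=f_k+g_k^T(x-x_k)+\frac{\|x-x_k\|^2}{2P_k}.$$

By (4.3), the polynomial $Q_k-\iota_ky$ has coefficients of size $O(2^{-k/2})$.

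Let $\chi_k=\chi_{k+12}$ be a smooth partition of unity in the variable $\arg z$. We require that $\chi_k=1$ near $k\pi/6$, and that on $[k\pi/6,(k+1)\pi/6]$ the function $\chi_k$ is nonincreasing with $\chi_k+\chi_{k+1}=1$.

Let $\Gamma_k=[z_{k-1},z_k]\cup[z_k,z_{k+1}]$. The definition of $L_j$ gives a constant $c>0$ with $\mathrm{dist}(\Gamma_k,\Gamma_{k+12j})\ge c/k^2$ for all $j\ge1$ and all large $k$. Choose a smooth function $\psi_k(z)$ that equals 1 within distance $c/(4k^2)$ of $\Gamma_k$, vanishes beyond distance $c/(2k^2)$, and has derivatives of each order $j$ of size $O(k^{2j})$. Set

$$f=\sum_{k=1}^{12}\iota_k\chi_k\,y+\sum_{k\ge k_0}\psi_k\chi_k\,(Q_k-\iota_ky). \tag{4.4}$$

The series converges locally uniformly with all its derivatives, so $f$ is $C^\infty$ for $z\ne0$. Modify $f$ outside a neighbourhood of the closure of the path, so that it is $C^\infty$ everywhere and equals $\|x\|^2$ for large $\|x\|$.

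If $k_0$ is large, then $s_k<1$, $f=Q_k$ near $x_k$, and $f=\chi_kQ_k+(1-\chi_k)Q_{k+1}$ on $[x_k,x_{k+1}]$. At the point $x_k+tu_k$ we have

$$Q_k=f_k-\frac{t-t^2/2}{P_k},\qquad Q_{k+1}=f_k-\frac{2s_k}{P_k}+\frac{(s_k-t)^2}{2P_{k+1}}.$$

For $0\le t<s_k$, both functions have negative derivative, $Q_k>Q_{k+1}$, and $\chi_k$ is nonincreasing. So $x_{k+1}$ is the first stationary point on the ray, and it is a strict local minimizer there. The decrease $2s_k/P_k$ implies (1.3).

Finally $r_k=0$ and $\zeta_k=1$. There is therefore no restart, and (2.2) and (2.3) both reduce to (4.1). At even indices $\|g_k\|=1$. □

## 5. A polynomial counter-example

Corollary 3.3 excludes this behaviour of PRPSR and PRP+ for polynomials with bounded level sets. Their iterates can nevertheless fail to converge.

**Theorem 5.1** *Let $0<b_1\le1$ and $0\le b_2<1$. There exist a polynomial $f\ge0$ on $\Re^4$, with bounded level sets and vanishing exactly on a circle $\mathcal C$, a nonempty open set $\mathcal O\subset\Re^4$, and $\sigma_0>0$, with the following property. Run PRPSR, PRP+, PRP or HS from any $x_1\in\mathcal O$, with any positive stepsizes such that*

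$$f(x_{k+1})\le f(x_k),\qquad |g_{k+1}^Td_k|\le\sigma_0|g_k^Td_k|. \tag{5.1}$$

*Then every $d_k$ is a descent direction, $\beta_k^{PRP}>0$, no restart occurs, and (1.3) holds with $\delta=1/4$. The steplengths $s_k$ lie between two positive multiples of $k^{-3/4}$, and the set of cluster points of $\{x_k\}$ is the whole circle $\mathcal C$.*

Both the first stationary point and any global minimizer on the ray satisfy (5.1). We first study a model iteration, and then show that it approximates the method near a circle.

Let $q$ be a smooth convex function on $\Re^2$. A *state* is a triple $S=(\xi,\eta,\mu)\in\Re^2\times\Re^2\times\Re$. Given $S$, put

$$\phi=\nabla q(\xi),\qquad c=-\mu-\phi^T\eta,\qquad \Lambda(t)=q(\xi+t\eta)+ct+\tfrac12t^2. \tag{5.2}$$

Then $\Lambda'(0)=-\mu$ and $\Lambda''\ge1$. Let $T$ be the minimizer of $\Lambda$, and let $\phi_+=\nabla q(\xi+T\eta)$. Thus

$$T+\eta^T(\phi_+-\phi)=\mu. \tag{5.3}$$

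Wherever $\phi_+^T(\phi_+-\phi)>0$, define

$$\nu=\frac{\mu}{\phi_+^T(\phi_+-\phi)},\qquad \Phi(S)=\big(\xi+T\eta,\ \eta-\nu\phi_+,\ \nu(1+\|\phi_+\|^2)\big). \tag{5.4}$$

The value of $c$ belonging to $\Phi(S)$ is $c+T-\nu$.

**Lemma 5.2** *There is a smooth convex $q\ge1$ for which $\Phi$ has a periodic orbit with arbitrarily small compact neighbourhoods $\mathcal U$ satisfying $\Phi(\mathcal U)\subset\mathrm{int}\,\mathcal U$. At each state of the orbit,*

$$T=1,\qquad \phi^T\phi_+=-1,\qquad 3<\mu<5,\qquad \Lambda(0)-\Lambda(1)=-\left(c+\tfrac12\right)=\tfrac12\mu. \tag{5.5}$$

**Proof** Let $R$ be the anticlockwise rotation by an angle $\theta\in(\pi/2,\pi)$ that is a rational multiple of $\pi$. Put $a=(-\cos\theta)^{-1/2}$, $\kappa=2-2\cos\theta$, and

$$\phi^*=(a,0),\qquad \xi^*=\phi^*/\kappa,\qquad \eta^*=(R-I)\xi^*,\qquad \mu^*=1+a^2.$$

Summing over the distinct powers of $R$, define

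$$q(\xi)=1+\frac\kappa2\|\xi\|^2+\sum_jh(R^{-j}\xi-\xi^*),\qquad h(v)=\frac{\kappa}{\sqrt2}\,\chi(\|v\|)\,v_1v_2.$$

Here $0\le\chi\le1$ is smooth and equals 1 near 0. Its support is so small that the terms of the sum have disjoint supports, not containing the origin. By letting $\chi(r)$ vary slowly with $\log r$, we make $|r\chi'|+|r^2\chi''|$ as small as we wish. Since $1/\sqrt2<1$, the function $q$ is then convex, with minimum $q(0)=1$. It is invariant under $R$, and

$$\nabla q(\xi^*)=\phi^*,\qquad \nabla^2q(\xi^*)=K=\kappa\begin{pmatrix}1&1/\sqrt2\\1/\sqrt2&1\end{pmatrix}.$$

Consider $S^*=(\xi^*,\eta^*,\mu^*)$. We have $\xi^*+\eta^*=R\xi^*$ and $\eta^{*T}(R-I)\phi^*=a^2$, so (5.3) holds with $T=1$ and $\phi_+=R\phi^*$. Hence $\phi^T\phi_+=-1$ and $\nu=1$. The identity $(R-I)^2=-\kappa R$ gives $\eta^*-R\phi^*=R\eta^*$. Therefore $\Phi(S^*)=RS^*$, where $R$ acts on the first two components of a state. As $\Phi$ commutes with $R$, the orbit of $S^*$ is periodic. Also $\phi^{*T}\eta^*=-a^2/2$, which gives the last relation in (5.5).

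It remains to choose $\theta$ so that $3<\mu^*<5$ and the Jacobian of $R^{-1}\Phi$ at its fixed point $S^*$ has spectral radius less than 1. This Jacobian is determined by $R$, $K$, $\phi^*$ and $S^*$, through formulas that are continuous in $\theta\in(\pi/2,\pi)$. So it suffices to check these formulas at $\cos\theta=-1/3$, where $\mu^*=4$, and then to take a nearby rational multiple of $\pi$.

Use the coordinates $[v_1,v_2]=(\sqrt3v_1,\sqrt6v_2)$. The inner product becomes $3v_1v_1'+6v_2v_2'$, and

$$R^{-1}=\frac13\begin{bmatrix}-1&4\\-2&-1\end{bmatrix},\qquad K=\frac83\begin{bmatrix}1&1\\1/2&1\end{bmatrix},\qquad \phi^*=[1,0],\qquad \eta^*=[-\tfrac12,\tfrac14].$$

Denote first variations by dots, and use $\dot\phi=K\dot\xi$ in place of $\dot\xi$. A superscript $+$ refers to the image under $R^{-1}\Phi$. Differentiating (5.3) and (5.4) gives

$$\begin{aligned}
\dot\phi^+&=K\big(R^{-1}(K^{-1}\dot\phi+\dot\eta)+\dot T\,[\tfrac12,\tfrac14]\big),\\
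\dot\mu&=\dot T+4(\dot\eta_2-\dot\eta_1)+\tfrac32(\dot\phi^+_1+\dot\phi^+_2+\dot\phi_1-\dot\phi_2),\\
4\dot\nu&=\dot\mu-7\dot\phi^+_1-4\dot\phi^+_2-\dot\phi_1+4\dot\phi_2,\\
\dot\eta^+&=R^{-1}\dot\eta-\dot\phi^+-\dot\nu\,[1,0],\qquad \dot\mu^+=4\dot\nu+6\dot\phi^+_1.
\end{aligned}$$

The first two equations yield $18\dot T=18\dot\phi_1-24\dot\phi_2+34\dot\eta_1-28\dot\eta_2+3\dot\mu$. In the variables $(\dot\phi_1,\dot\phi_2,\dot\eta_1,\dot\eta_2,\dot\mu)$, the Jacobian is therefore

$$J=\frac1{54}\begin{pmatrix}-54&72&60&-24&18\\-36&30&16&-64&12\\-63&30&43&-10&12\\36&-30&-52&46&-12\\144&24&-124&280&-12\end{pmatrix},$$

and

$$54\det(zI-J)=54z^5-53z^4+69z^3-39z^2+13z-12.$$

Substitute $z=(p+1)/(p-1)$, which maps $\mathrm{Re}\,p<0$ onto $|z|<1$, and multiply by $(p-1)^5/8$. The result is

$$4p^5+30p^4+35p^3+72p^2+45p+30.$$

The first column of its Routh array is $4,\ 30,\ 127/5,\ 2994/127,\ 4330/499,\ 30$. These numbers are positive, so all five roots have negative real part. Hence $J$ has spectral radius less than 1.

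Thus $R^{-1}\Phi$ is a contraction near $S^*$ in a suitable norm. Take for $\mathcal U$ the union of the images, under the powers of $R$, of a small closed ball about $S^*$ in that norm. □

By (5.5), we can fix $\mathcal U$ so small that on it

$$\begin{gathered}3<\mu<5,\qquad \tfrac12<T<2,\qquad 1<-(cT+\tfrac12T^2)<3,\\ \Lambda(0)-\Lambda(T)>\max\{1,\tfrac14\mu T\},\qquad \max\{\tfrac12,b_2\}<\frac{\phi_+^T(\phi_+-\phi)}{1+\|\phi_+\|^2}<2.\end{gathered} \tag{5.6}$$

Choose $T_0>2$ such that $ct+t^2/2>q(\xi)+1$ for all $t\ge T_0$ and all states in $\mathcal U$. Choose a closed disc whose interior contains $\xi+t\eta$ for all these states and $0\le t\le T_0$.

Let $\tau>0$ be a small number, fixed below, and put $\sigma_0=\tau$. Take a polynomial $\tilde q\ge0$ within $\tau$ of $q$ in the $C^1$ norm on the disc. The square of a good polynomial approximation of $\sqrt q$ will do. Let $N\ge\max\{6,3\deg\tilde q\}$ be even. For $x=(v,z)\in\Re^2\times\Re^2$, define the polynomials

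$$w=\frac{\|z\|^2-1}2,\qquad f_0=\frac{w^N}N+w^{N+2}\,\tilde q\Big(\frac v{w^3}\Big),\qquad \Theta=(w^2+\|v\|^2)^N. \tag{5.7}$$

Our function has the form

$$f=f_0+\Theta B, \tag{5.8}$$

where $B\ge1/2$ is a polynomial chosen later to produce the right first direction. Any such $f$ satisfies $f\ge w^N/N+\Theta/2$. It has bounded level sets, and it vanishes exactly on the circle $\mathcal C=\{v=0,\ \|z\|=1\}$.

At a point $x=(v,z)$ with $w>0$, put $\varepsilon=w^{3/2}$ and $G=w^{N-1}$. A direction $d$ with nonzero $z$-component is a positive multiple of a unique vector

$$\bar d=(\varepsilon\eta,\ e),\qquad\|e\|=1.$$

The *state of $(x,d)$* is $(\xi,\eta,\mu)$, where

$$\xi=v/\varepsilon^2,\qquad c=z^Te/\varepsilon,\qquad \mu=-c-\nabla q(\xi)^T\eta.$$

A subscript $k$ on $w,\varepsilon,G,z,e$ refers to $(x_k,d_k)$.

**Lemma 5.3** *If first $\tau$ and then $\bar w>0$ are chosen small enough, the following holds for every $B\ge1/2$ and each method in Theorem 5.1. Suppose that $(x_k,d_k)$ has its state in $\mathcal U$, that $0<w_k\le\bar w$, that (5.1) holds, and that*

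$$|B|+\|\nabla B\|\le2 \tag{5.9}$$

*at $x_k$ and $x_{k+1}$. For PRP and PRP+, suppose also that $|\omega_k-1|\le4\tau$.*

*Then $d_k$ is a descent direction, $1/2<\zeta_k<2$, there is no restart, and the state of $(x_{k+1},d_{k+1})$ lies in $\mathrm{int}\,\mathcal U$. Condition (1.3) holds strictly with $\delta=1/4$, and*

$$f(x_{k+1})<f(x_k)-G_k\varepsilon_k^2,\qquad w_k^3<w_k-w_{k+1}<3w_k^3, \tag{5.10}$$

$$z_{k+1}=z_k+t_k\varepsilon_ke_k\quad\text{with }\tfrac12<t_k<2,\qquad e_{k+1}=e_k+O(\varepsilon_k). \tag{5.11}$$

*For PRP and PRP+, also $|\omega_{k+1}-1|\le4\tau$.*

**Proof** We omit the subscript $k$ on the scaled quantities. Constants in $O(\cdot)$ depend only on $q$ and $\mathcal U$. Terms that tend to zero uniformly with $w$, for fixed $\tilde q$ and $N$, are made smaller than $\tau$ by the choice of $\bar w$.

The search ray is $x(t)=x_k+\varepsilon t\bar d$, $t\ge0$. Along it we have exactly

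$$v(t)=\varepsilon^2(\xi+t\eta),\qquad w(t)=w+\varepsilon^2(ct+\tfrac12t^2),\qquad z(t)^Te=\varepsilon(c+t). \tag{5.12}$$

For $t\le T_0$ this gives $w(t)/w=1+O(w^2)$. Regard $f_0$ as a function of $v$ and $w$, and write $X=v/w^3$. Then

$$\nabla_vf_0=w^{N-1}\nabla\tilde q(X),\qquad \partial_wf_0=w^{N-1}+w^{N+1}\big[(N+2)\tilde q(X)-3X^T\nabla\tilde q(X)\big],$$

and $\nabla_zf_0=(\partial_wf_0)z$. On this part of the ray, $\Theta$ and $\nabla\Theta$ are at most of order $w^{2N-1}$, which is $o(G\varepsilon^2)$. So at every $x(t)$ with $t\le T_0$ at which (5.9) holds,

$$f(x(t))=w^N/N+G\varepsilon^2\big(\Lambda(t)+O(\tau)\big), \tag{5.13}$$

$$\nabla f(x(t))^T\bar d=G\varepsilon\big(\Lambda'(t)+O(\tau)\big), \tag{5.14}$$

$$\nabla f(x(t))=G\big[(\nabla q(\xi+t\eta),\ z(t))+O(\tau)\big]. \tag{5.15}$$

Taking $t=0$ in (5.14) shows that $d_k$ is a descent direction.

Let $x_{k+1}=x(t_k)$. For all $t\ge0$, convexity of the $N$-th power gives

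$$f(x(t))\ge w(t)^N/N\ge w^N/N+G\varepsilon^2(ct+\tfrac12t^2).$$

Since $f(x_{k+1})\le f(x_k)$, comparison with (5.13) at $t=0$ shows that $t_k\le T_0$. Now (5.1) and (5.14) give $\Lambda'(t_k)=O(\tau)$. As $\Lambda''\ge1$,

$$t_k=T+O(\tau). \tag{5.16}$$

The inequalities (5.6) are strict on the compact set $\mathcal U$. For small $\tau$, they and (5.12)-(5.14) therefore give (1.3), (5.10) and the first part of (5.11).

The numbers $\|z_{k+1}\|^2$ and $z_{k+1}^Tz_k$ are $1+O(w)$. So (5.15) yields

$$g_{k+1}^Ty_k=G^2\big(\phi_+^T(\phi_+-\phi)+O(\tau)\big),\qquad \|g_{k+1}\|^2=G^2\big(1+\|\phi_+\|^2+O(\tau)\big). \tag{5.17}$$

Hence $\max\{1/2,b_2\}<\zeta_k<2$. By (5.14), both $|g_k^Tu_k|$ and $|g_{k+1}^Tu_k|$ are $O(\varepsilon)\|g_{k+1}\|$. Thus PRPSR does not restart, and it has $P_k\|g_{k+1}\|\ge1$. All three factors in (2.5) are then $1+O(\tau)$, and (2.6) gives the bound on $\omega_{k+1}$.

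By (2.4), (5.14), (5.15) and (5.17), $d_{k+1}$ is a positive multiple of

$$\bar d-\frac\varepsilon G\big(\nu+O(\tau)\big)g_{k+1}=\Big(\varepsilon\big(\eta-\nu\phi_++O(\tau)\big),\ \ e-\varepsilon\big(\nu z_{k+1}+O(\tau)\big)\Big).$$

The second component is $e+O(\varepsilon)$, which completes (5.11). By (5.12), its inner product with $z_{k+1}$ is $\varepsilon(c+T-\nu+O(\tau))$. Also $\varepsilon_{k+1}/\varepsilon=1+O(w^2)$. So the new values of $\xi$, $\eta$ and $c$ are

$$\xi+T\eta+O(\tau),\qquad \eta-\nu\phi_++O(\tau),\qquad c+T-\nu+O(\tau).$$

In other words, the new state is $\Phi(S)+O(\tau)$, where $S$ is the old one. Since $\Phi(\mathcal U)$ is a compact subset of $\mathrm{int}\,\mathcal U$, the new state lies in $\mathrm{int}\,\mathcal U$ when $\tau$ is small. □

**Proof of Theorem 5.1** Fix $\tau$ and a small $\bar w$ as in Lemma 5.3. Choose a point $\bar x$ with $w(\bar x)=\bar w$ and a direction $\bar d$ such that $(\bar x,\bar d)$ has the state $S^*$. Let $\bar G$ and $\bar\varepsilon$ be the scales at $\bar x$.

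*Choice of $B$.* Define the vector $l$ by requiring $-\Theta(\bar x)\,l$ to be the component of $\nabla(f_0+\Theta)(\bar x)$ orthogonal to $\bar d$. With $\rho(x)=\|x-\bar x\|^2/100$ and a large integer $M$, put

$$B=1+l^T(x-\bar x)(1-\rho)^M+10\|l\|\rho^{M+1}. \tag{5.18}$$

Where $\rho\ge1$, the last term dominates the middle one. Where $\rho\le1$, the middle term tends to zero uniformly as $M\to\infty$. So $B\ge1/2$ for large $M$.

We have $B(\bar x)=1$ and $\nabla B(\bar x)=l$. Hence $\nabla f(\bar x)$ is the projection of $\nabla(f_0+\Theta)(\bar x)$ on $\bar d$. By (5.14), applied with $B\equiv1$, it is a negative multiple of $\bar d$, of norm $O(\bar G\bar\varepsilon)$. Thus the steepest descent direction at $\bar x$ has the state $S^*$.

Let $\bar f=f_0(\bar x)-\bar G\bar\varepsilon^2/2$ and $\mathcal K=\{f_0+\Theta/2\le\bar f\}$. This compact set does not depend on $M$, and it contains $\{f\le\bar f\}$. It does not contain $\bar x$, and for small $\bar w$ it lies in $\{\rho<1\}$. So (5.9) holds throughout $\mathcal K$ if $M$ is large.

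On the line through $\bar x$ in the direction $\bar d$, the middle term of (5.18) vanishes identically. For large $M$, the function $B$ and its derivative along this line are therefore bounded by 2 for $0\le t\le T_0$. We fix $M$ with all these properties.

*The first step from $\bar x$.* Estimates (5.13) and (5.14) involve only the restriction of $f$ to the search line, so they hold on the first ray. For any step satisfying (5.1), they give (5.16), (5.10) and (1.3) as before. Since $\Theta(\bar x)=o(\bar G\bar\varepsilon^2)$, we get $f(x_2)<\bar f$. Thus (5.9) and (5.15) hold at $x_2$.

Estimate (5.15) fails at $x_1$, but there it was needed only for the first relation in (5.17). That relation still holds. Indeed, $\|g_1\|=O(\bar G\bar\varepsilon)$ gives

$$g_2^Ty_1=\bar G^2\big(1+\|\phi_+\|^2+O(\tau)\big),$$

and at $S^*$ we have $1+\|\phi_+\|^2=\phi_+^T(\phi_+-\phi)$ by (5.5). So all conclusions of Lemma 5.3 hold for $k=1$. In particular,

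$$\text{the state of }(x_2,d_2)\text{ lies in }\mathrm{int}\,\mathcal U,\qquad 0<w_2<\bar w,\qquad f(x_2)<\bar f. \tag{5.19}$$

*Nearby starting points.* Let $x_1$ range over a small closed ball about $\bar x$. The pairs $(x_1,x_2)$ for which $x_2$ lies on the steepest descent ray from $x_1$ and satisfies (5.1) form a compact set, because $f$ has bounded level sets. The following conditions on $(x_1,x_2)$ are open: (5.19), $1/2<\zeta_1<2$, the strict form of (1.3), and the absence of a restart. They hold for all pairs with $x_1=\bar x$. By compactness, they hold for all pairs with $x_1$ in some open neighbourhood $\mathcal O$ of $\bar x$. For PRP and PRP+, (2.6) then gives $|\omega_2-1|\le4\tau$.

*The later steps.* Let $x_1\in\mathcal O$. By (5.1) and (5.19), $x_k\in\mathcal K$ for all $k\ge2$. Hence Lemma 5.3 applies inductively at every $k\ge2$.

By (5.10), $w_k$ decreases to zero, and $w_{k+1}^{-2}-w_k^{-2}$ lies between two positive constants. So $w_k$ is of exact order $k^{-1/2}$, and $\varepsilon_k$ and $s_k$ are of exact order $k^{-3/4}$. Since $v_k=O(w_k^3)$, all cluster points lie on $\mathcal C$.

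Finally $z_k^Te_k=O(\varepsilon_k)$, so $|\det(z_k,e_k)|$ is close to 1. By (5.11), this determinant changes by $O(\varepsilon_k)$ in one step, and hence it never changes sign. The polar angle of $z_k$ is therefore monotone, with increments of exact order $k^{-3/4}$. The increments tend to zero and their sum diverges, so every point of $\mathcal C$ is a cluster point. □

## 6. Discussion

With exact line searches, the Hager-Zhang formula [8] and the memoryless BFGS method give the HS direction. The case of exact searches in Theorem 5.1 therefore applies to them as well.

Powell [11] explained why FR can take many short steps in directions almost orthogonal to the gradient, and Dai and Yuan [5] observed the same for FRSR. PRP is expected to recover, because a short step should make $y_k$ small relative to $g_{k+1}$. In Theorem 5.1 it never recovers. By (5.14) and (5.15), the cosine of the angle between $d_k$ and $-g_k$ is of order $k^{-3/4}$. Yet the gradient turns through nearly a right angle at every step, so $\zeta_k$ stays near 1.

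We have not estimated the degree of the polynomial, the size of $\mathcal O$ or the value of $\sigma_0$. For a given $\sigma>\sigma_0$ and $\delta\le1/4$, the theorem shows that some strong Wolfe line searches fail, including the exact ones, but not that all of them do. It does not cover periodic restarts, and it does not decide whether the iterates of FRSR with exact line searches converge for polynomials.
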